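# Shifted HNS: Stability and Order Barriers for Hermite Neural Solvers of Time-Fractional Partial Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hermite Neural Solver (HNS) of Hou, Ma, Ying and Li approximates a Caputo derivative of order $\alpha\in(0,1)$ by Hermite interpolation of odd degree $p$ and penalizes the residual on a fixed time grid. A network is also defined between the nodes, and a random shift of the grid tests it at all times without auxiliary nodes. We ask whether the resulting loss controls the error, and how accurate its minimizer is.

For linear subdiffusion and every $\alpha$, we prove that the loss controls the error if and only if $p\le3$. Every degree $p\ge5$ is exponentially unstable in exact arithmetic. For $p=3$, the minimizer converges at positive times with exact order $1+2\alpha$ for solutions with the usual $t^\alpha$ singularity, without mesh grading or starting corrections. The L1 scheme has order one. For smooth data, the cubic order rises to at least $\min\{1+3\alpha,4-\alpha\}$ at nodes and midpoints. Finally, no formula with summable weights that uses finitely many derivatives on a uniform grid exceeds order $1+2\alpha$ on a time interval. The cubic formula is therefore optimal in this class.

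## 1. Introduction

Time-fractional equations describe diffusion with memory. Their solutions typically behave like $t^\alpha$ near the initial time, which limits the accuracy of difference formulas. On a uniform grid, the L1 scheme has order one at a fixed positive time [1], and Lagrange interpolation of higher degree suffers the same loss [2]. The established remedies are starting corrections [2] and graded meshes [3, 4].

Neural solvers inherit these formulas. Pang et al. [5] used the L1 scheme in fractional physics-informed neural networks (fPINNs). Jin et al. [6] proved convergence of such networks, with regularized losses, for the backward Euler, BDF2, L1 and fractional Crank–Nicolson schemes. All of these schemes use function values only.

Hou et al. [7] observed that a network also supplies derivatives. They introduced Hermite formulas of odd degree $p$ and proved a truncation error of order $p+1-\alpha$ for smooth functions. Their experiments nevertheless favored $p=3$ over $p=5$, which they attributed to rounding and optimization. They also kept the collocation times fixed, because independent random times require auxiliary nodes.

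If the whole grid is shifted by one random amount, no auxiliary nodes are needed, and the expected loss is the squared $L^2$ norm of the residual over all times. **Does a Hermite residual that is small at all times force a small error, and which degree is then the best?** To our knowledge this has not been asked. For formulas that use values only, the shifted grids decouple into copies of the classical scheme. Derivatives couple the grids and turn the scheme into a neutral delay differential equation.

We study this equation by Laplace transforms and contour integrals, following Lubich [8] and Lubich, Sloan and Thomée [9]. Related stability barriers are known for backward differentiation formulas [10] and for Hermite-type advection schemes [11]. It is also known that Taylor expansion of a delay can create spurious instability [12]. None of these results covers the present formulas. Our contributions are as follows.

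- For every $\alpha\in(0,1)$, the Hermite formula is stable exactly when $p\le3$ (Theorem 1).
- The leading error of the cubic formula is computed for singular solutions. It has order $1+2\alpha$ and vanishes at nodes and midpoints (Theorem 2).
- The order $1+2\alpha$ cannot be improved by other summable weights or by further derivatives (Theorem 3).

## 2. Preliminaries

### 2.1. Time-Fractional Partial Differential Equation

Let $X$ be a real Hilbert space, and let $A\ge0$ be self-adjoint with an orthonormal basis of eigenvectors. We consider

$$
{}_0^CD_t^\alpha u+Au=f\quad(0<t\le T),\qquad u(0)=u_0. \tag{1}
$$

This includes scalar equations and diffusion on a bounded domain with homogeneous Dirichlet conditions. It also includes $A=-\Delta+\mathbf b\cdot\nabla$ with constant $\mathbf b$, which is self-adjoint for the weight $e^{-\mathbf b\cdot\mathbf x}$.

Functions are continued to $t<0$ by their initial value. For any $h>0$, integration by parts gives

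$$
{}_0^CD_t^\alpha v(t)=h^{-\alpha}\int_0^\infty\big(v(t)-v(t-hs)\big)\nu(s)\,ds,
$$

where

$$
\nu(s)=\frac{\alpha s^{-1-\alpha}}{\Gamma(1-\alpha)}=\int_0^\infty e^{-rs}\rho(r)\,dr,\qquad \rho(r)=\frac{\sin\pi\alpha}{\pi}r^\alpha. \tag{2}
$$

### 2.2. Hermite Interpolation

Let $p=2m+1$. The piecewise Hermite interpolant of $g$ at the nodes $0,1,2,\dots$ is

$$
H_pg(k+x)=\sum_{j=0}^m\Big[g^{(j)}(k)\varphi_j(x)+(-1)^jg^{(j)}(k+1)\varphi_j(1-x)\Big],\qquad 0\le x\le1,
$$

with

$$
\varphi_j(x)=\frac{x^j}{j!}(1-x)^{m+1}\sum_{l=0}^{m-j}\binom{m+l}{l}x^l. \tag{3}
$$

**Definition 1.** Replacing $s\mapsto v(t-hs)$ by its interpolant in the Caputo derivative gives the Hermite formula

$$
\delta_hv(t)=h^{-\alpha}\sum_{j=0}^m\sum_{k=0}^\infty w_{jk}\,h^jv^{(j)}(t-kh). \tag{4}
$$

Writing $c_j=w_{j0}$, its weights are

$$
\begin{aligned}
w_{jk}&=-\int_0^1\varphi_j(x)\big[\nu(k-x)+(-1)^j\nu(k+x)\big]dx&&(k\ge1),\\
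c_j&=(-1)^{j+1}\int_0^1\varphi_j(x)\nu(x)\,dx&&(j\ge1),
\end{aligned} \tag{5}
$$

and $c_0=-\sum_{k\ge1}w_{0k}>0$. They are absolutely summable.

At $t=nh$, formula (4) differs from that of [7] only in the weights of $v'(0),\dots,v^{(m)}(0)$. The two agree when the continued function is $C^m$. For $p=1$, both are the L1 scheme.

## 3. Methodology

### 3.1. A Review of the Hermite Neural Solver

Let $h=T/N$. HNS takes a trial function $u_0+t\mathcal N(t)$, where $\mathcal N$ is a network, and minimizes the squared residual at the times $nh$. The loss sees $m+1$ quantities at each node and imposes one equation there. For $p\ge3$, it therefore does not by itself determine the nodal values. Testing the residual at all times supplies the missing relations.

### 3.2. The Shifted Solver

Call $v\in L^2(0,T;X)$ *admissible* if each of its eigencomponents, continued by the corresponding component of $u_0$, belongs to $H^m_{\rm loc}((-\infty,T])$. For $p=3$, the HNS trial functions are admissible. Residuals are defined componentwise.

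Draw $\vartheta$ uniformly from $(0,1)$ and collocate at the times $(n-\vartheta)h$. Every positive time required by (4) is then itself a collocation time. The expected loss is

$$
\mathcal L(v)=\mathbb E\,h\sum_{n=1}^N\big\|(\delta_hv+Av-f)((n-\vartheta)h)\big\|^2=\|\delta_hv+Av-f\|^2_{L^2(0,T;X)}.
$$

A function $U$ of zero loss solves

$$
\delta_hU+AU=f\quad\text{a.e. on }(0,T),\qquad U=u_0\quad\text{for }t\le0. \tag{6}
$$

On each cell, each component of (6) is a linear differential equation of order $m$ with nonzero leading coefficient and known history terms. Thus the components of $U$ exist and are unique.

**Definition 2.** The formula is *stable* if

$$
\|v\|_{L^2(0,T;X)}\le C\|(\delta_h+A)v\|_{L^2(0,T;X)}
$$

for all admissible $v$ with zero initial value, with $C$ independent of $h$ and $A$.

The analysis rests on the symbol

$$
W(z)=\sum_{j=0}^mz^jw_j(e^{-z}),\qquad w_j(\zeta)=\sum_{k\ge0}w_{jk}\zeta^k,\qquad \operatorname{Re}z\ge0. \tag{7}
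$$

Under the Laplace transform, $\delta_h$ becomes multiplication by $h^{-\alpha}W(hz)$.

## 4. Results

### 4.1. The Stability Barrier

**Theorem 1.** For every $\alpha\in(0,1)$, the Hermite formula is stable if and only if $p\le3$. More precisely:

(a) If $p=3$, every admissible $v$ with zero initial value satisfies

$$
\|v(t)\|\le C_\alpha\int_0^t(t-s+h)^{\alpha-1}\|(\delta_h+A)v(s)\|\,ds.
$$

(b) If $p\ge5$, then $W$ has a zero with positive real part. For each $A$ and $T$ there is $c>0$ such that, for all small $h$, some smooth $v$ vanishing for $t\le0$ satisfies

$$
\|v\|_{L^2(0,T;X)}=1,\qquad \sup_{0\le t\le T}\|(\delta_h+A)v(t)\|\le e^{-c/h}.
$$

(c) If $p\ge5$ and $A$ is unbounded, this supremum can be made arbitrarily small for each fixed $h$, still with $\|v\|_{L^2(0,T;X)}=1$.

Stability is proved in Appendix B and instability in Appendix C.

**Remark 1.** The degrees $p\ge5$ also fail with the auxiliary nodes of fPINNs [5], which use the single cell $[0,t]$ when $t\le h$. For $\operatorname{Re}\mu>m$, that formula maps $t^\mu$ to

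$$
t^{\mu-\alpha}\sum_{j=0}^mc_j\,\mu(\mu-1)\cdots(\mu-j+1).
$$

The roots of this polynomial in $\mu$ sum to $\binom m2-c_{m-1}/c_m$. For $m\ge2$ this exceeds $m(m+1)$, by (5) and $\varphi_{m-1}>m(m+1)\varphi_m$ on $(0,1)$. Some root therefore has $\operatorname{Re}\mu>m+1$, and the formula annihilates the nonzero $C^m$ function $\operatorname{Re}t^\mu$ throughout $(0,h]$.

### 4.2. Accuracy of the Cubic Formula

Let $\{s\}$ denote the fractional part of $s$, let $B_3(x)=x(x-\frac12)(x-1)$ be the third Bernoulli polynomial, and put

$$
\beta=2\int_0^\infty B_3(\{s\})\nu(s)\,ds.
$$

Then $\beta>0$, because $\nu$ decreases, while $B_3$ is odd about $\frac12$ and positive on $(0,\frac12)$.

**Theorem 2.** Let $p=3$, and let $u$ and $U$ solve (1) and (6).

(a) If $f=0$ and $u_0\in D(A^s)$ with $0\le s\le1$, then

$$
\|U(t)-u(t)\|\le C_\alpha h^{s\alpha}\min\{1,h/t\}^{1+\alpha}\|A^su_0\|.
$$

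(b) Let $u_0\in D(A)$. Let $f$ be the sum of a function in $C^4([0,T];X)$ and finitely many terms $t^\sigma f_\sigma$ with $\sigma\ge\alpha$ and $f_\sigma\in X$. Put $g=f(0)-Au_0$ and fix $T_0\in(0,T)$. For $h\le T_0\le t\le T$,

$$
U(t)-u(t)=\frac{B_3(\{t/h\})}{6\beta^2\Gamma(-\alpha)}\,\frac{h^{1+2\alpha}}{t^{1+\alpha}}\,g+R(t), \tag{8}
$$

where, with $C$ independent of $h$ and $t$,

$$
\|R(t)\|\le C\Big(h^{1+2\alpha}\|\min\{1,h^\alpha A\}g\|+h^{1+3\alpha}+h^{4-\alpha}\Big).
$$

The proof is given in Appendix B. Part (b) has three consequences.

- By dominated convergence, $R=o(h^{1+2\alpha})$. If $g\ne0$, that is, if $u$ contains the singular term $t^\alpha g/\Gamma(1+\alpha)$, the order in every $L^q(T_0,T;X)$ is exactly $1+2\alpha$.
- The polynomial $B_3$ vanishes at $0$ and $\frac12$. If $g\in D(A)$, the error at nodes and midpoints in $[T_0,T]$ is $O(h^{\min\{1+3\alpha,4-\alpha\}})$. For $\alpha\ge\frac34$, this is the full order that [7] proves for the truncation error on smooth functions.
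- Applying Theorem 1(a) to $v-U$ shows that every admissible trial function satisfies
$$
\|v-u\|_{L^2(T_0,T;X)}\le C\big(\mathcal L(v)^{1/2}+h^{1+2\alpha}\big).
$$

**Remark 2.** The gain of $2\alpha$ over the L1 scheme can be read from the symbol. A formula using only values has a periodic symbol, so $1/W$ has the singularity $(z-2\pi ik)^{-\alpha}$ at every aliased frequency $2\pi ik$. The cubic symbol takes the nonzero value $2\pi ik\beta$ there, and the singularity weakens to $(z-2\pi ik)^{\alpha}$.

### 4.3. The Order Barrier

We now allow any $m$ and any weights in (4), independent of $h$, with $\sum_{j,k}|w_{jk}|<\infty$. This class contains the Grünwald–Letnikov, Lagrange and Hermite formulas. The test problem is ${}_0^CD_t^\alpha u=1$, $u(0)=0$, with solution $u=t^\alpha/\Gamma(1+\alpha)$.

**Theorem 3.** For any such formula, let $Y\in H^m_{\rm loc}(\mathbb R)$ vanish for $t\le0$ and solve $\delta_1Y=1$ for almost every $t>0$. Let $U_h(t)=h^\alpha Y(t/h)$ be the corresponding solution with step $h$. Then, for $0<T_0<T$,

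$$
\limsup_{h\to0}\,h^{-1-2\alpha}\|U_h-u\|_{L^1(T_0,T)}>0.
$$

The proof is given in Appendix D. By Theorem 2, the cubic formula attains this barrier.

**Remark 3.** For $m=0$, the function $U_h$ is constant on each cell, so the order is at most one. Starting corrections, several stages per step and nonsummable weights lie outside Theorem 3.

## 5. Conclusion and Discussion

When the residual is tested at all times, the cubic formula is the only stable Hermite formula that uses derivatives. Its first derivatives raise the order for singular solutions from $1$ to $1+2\alpha$, and further derivatives cannot raise it again within the class of Theorem 3.

These results concern the expected loss for linear equations. We have not analyzed sampling or optimization errors. We also do not claim that Theorem 1 is the cause of the fixed-grid observations in [7]. It shows that the degrees $p\ge5$ have an obstruction that higher arithmetic precision cannot remove.

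## Appendix A. Estimates for the Symbol

Constants below may depend on $\alpha$, $p$ and the exponent $\sigma$ of Appendix B, but not on $\lambda\ge0$ or $t$. Let

$$
D_0=\{z:\ |\arg z|\le3\pi/4,\ |\operatorname{Im}z|\le\pi,\ \operatorname{Re}z\le1\}\cup\{0\}.
$$

For $z\in D_0$ and $r>0$ we have $|z+r|\ge c(|z|+r)$, and hence

$$
|1-e^{-z-r}|\ge c\min\{1,|z|+r\}. \tag{A1}
$$

**Lemma 1.** For every odd $p$, the symbol continues analytically to $D_0\setminus\{0\}$, and $|W(z)-z^\alpha|\le C|z|^{p+1}$ there.

**Proof.** Let $\varepsilon_z$ be the interpolation error of $s\mapsto e^{-zs}$. For $\operatorname{Re}z>0$ we have $W(z)-z^\alpha=\int_0^\infty\varepsilon_z\nu\,ds$. Since $\varepsilon_z(s+1)=e^{-z}\varepsilon_z(s)$, (2) gives

$$
W(z)-z^\alpha=\int_0^\infty\frac{\rho(r)}{1-e^{-z-r}}\int_0^1\varepsilon_z(x)e^{-rx}\,dx\,dr. \tag{A2}
$$

On $D_0$ we have $|\varepsilon_z(x)|\le C|z|^{p+1}x^{m+1}$, so the inner integral is $O(|z|^{p+1}(1+r)^{-m-2})$. Together with (A1), this gives the continuation and the bound. ∎

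For the rest of this appendix let $p=3$. Write

$$
W(z)=a(z)+zb(z),\qquad a(z)=w_0(e^{-z}),\quad b(z)=w_1(e^{-z}).
$$

By (2) and (5), for $j=0,1$,

$$
w_j(e^{-z})=c_j-\int_0^\infty\frac{\kappa_j(r)}{e^{z+r}-1}\,dr,\qquad
\kappa_j(r)=\rho(r)\int_0^1\varphi_j(x)\big(e^{rx}+(-1)^je^{-rx}\big)dx. \tag{A3}
$$

Here $\kappa_j>0$, $\kappa_j(r)=O(r^{\alpha+j})$ near zero, and $\int e^{-r}\kappa_j\,dr=|w_{j1}|<\infty$. By (A1), $a$ and $b$ are continuous on $D_0$ and analytic away from zero. Each takes equal values at corresponding points of the edges $\operatorname{Im}z=\pm\pi$.

Since $\varphi_1(x)-\varphi_1(1-x)=2B_3(x)$, summing (5) gives $b(0)=\beta$. Differentiating (A3) twice gives $b''=O(|z|^{\alpha-1})$. With Lemma 1, we obtain on $D_0$, for some constant $\beta_1$,

$$
b(z)=\beta+\beta_1z+O(|z|^{1+\alpha}),\qquad a(z)=z^\alpha-\beta z+O(|z|^2). \tag{A4}
$$

**Lemma 2.** There are $c>0$, $\eta\in(0,1)$ and $\theta\in(\pi/2,3\pi/4)$ such that the following hold for all $\lambda\ge0$, where $D=\{z\in D_0:|\arg z|\le\theta\}\cup\{0\}$.

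(i) If $\operatorname{Re}z\ge0$, then $|W(z)+\lambda|\ge c(|z|+\lambda)$.

(ii) If $z\in D$, then $|W(z)+\lambda|\ge c(|z|^\alpha+\lambda)$.

(iii) If $z\in D$ and $(\xi,\mu,\gamma)\in\mathbb C^3$ is within $\eta$ of $(z,a(z)+\lambda,b(z))$ in each coordinate, then $\operatorname{Re}\gamma\ge\beta/2$ and

$$
|\mu+(\xi+2\pi ik)\gamma|\ge c(|k|+\lambda)\qquad(k\in\mathbb Z\setminus\{0\}).
$$

**Proof.** Let $\operatorname{Re}z\ge0$. All weights with $k\ge1$ are negative. Hence $\operatorname{Re}b\ge\beta$, and $\operatorname{Re}a>0$ unless $e^{-z}=1$. By (A4) and compactness of the disc $|e^{-z}|\le1$, both $a$ and $b$ lie in a sector $|\arg|\le\omega<\pi/2$.

By (A3), both $\operatorname{Im}a$ and $\operatorname{Im}b$ have the sign of $\sin(\operatorname{Im}z)$. By symmetry, assume $\operatorname{Im}z\ge0$. If this sine is nonnegative, the three numbers $a$, $zb$ and $\lambda$ lie in the sector $0\le\arg\le\pi/2+\omega$. Otherwise they lie in $-\omega\le\arg\le\pi/2$. Both sectors have opening less than $\pi$. Therefore

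$$
|W+\lambda|\ge c(|a|+|zb|+\lambda),
$$

which proves (i).

Near zero, (ii) follows from Lemma 1. On the rest of $D$ it follows from (i) and uniform continuity of $W$, if $\theta$ is close to $\pi/2$.

For $\operatorname{Re}z\ge0$ and the unperturbed triple, (iii) follows from (i) at $z+2\pi ik$. A perturbation of size $2\eta$ changes the expression by at most $C\eta|k|$, so the bound persists for small $\eta\le\beta/4$. Finally, decrease $\theta$ so that, for $z\in D$ with $\operatorname{Re}z<0$, the triples at $z$ and at $i\operatorname{Im}z$ differ by at most $\eta$. ∎

## Appendix B. Stability and Approximation Error

First take $p=3$, $h=1$ and $A=\lambda$. For $\sigma=-1$ or $\sigma\ge0$, let $Y_\sigma$ have Laplace transform

$$
\frac{z^{-1-\sigma}}{W(z)+\lambda}.
$$

By Lemma 2(i) and the Paley–Wiener theorem, $Y_{-1}$ is supported in $[0,\infty)$. Moreover, if $F$ is supported there and $e^{-t}F\in L^2$, then $Y_{-1}*F$ belongs to $H^1_{\rm loc}(\mathbb R)$ and solves $(\delta_1+\lambda)v=F$. By uniqueness, $Y_{-1}$ is the solution kernel.

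For $\sigma\ge0$, $Y_\sigma$ is thus the solution for the source $t^\sigma/\Gamma(1+\sigma)$. Let $y_\sigma$ be the exact solution for this source, obtained by replacing $W$ with $z^\alpha$. Put $e_\sigma=Y_\sigma-y_\sigma$ and $\langle t\rangle=\max\{1,t\}$.

**Lemma 3.** Uniformly in $\lambda\ge0$,

$$
|Y_{-1}(t)|\le C\langle t\rangle^{\alpha-1}\quad\text{for a.e. }t>0, \tag{B1}
$$

$$
|e_\sigma(t)|\le\frac{C}{1+\lambda}\big(\langle t\rangle^{-1-\alpha}+\langle t\rangle^{\sigma+2\alpha-4}\big)\quad\text{for }t>0,\ \sigma\ge0, \tag{B2}
$$

and, for $t\ge1$,

$$
\Big|e_0(t)-\frac{B_3(\{t\})\,t^{-1-\alpha}}{6\beta^2\Gamma(-\alpha)}\Big|\le C\big(\min\{1,\lambda\}t^{-1-\alpha}+t^{-1-2\alpha}+t^{2\alpha-4}\big). \tag{B3}
$$

**Proof.** For $\sigma\ge0$ the function $e_\sigma$ is continuous, so we may assume $t\notin\mathbb Z$.

*Step 1: the aliased frequencies.* Write $\xi_k=\xi+2\pi ik$ and define, with symmetric summation,

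$$
\Psi_\sigma(\xi,\mu,\gamma)=\sum_{k\ne0}\frac{e^{2\pi ikt}}{\xi_k^{1+\sigma}(\mu+\xi_k\gamma)}.
$$

We claim that, for the triples in Lemma 2(iii),

$$
|\Psi_{-1}|\le C,\qquad |\Psi_\sigma|\le\frac C{1+\lambda}\quad(\sigma\ge0). \tag{B4}
$$

For $\sigma>0$ this follows by summing absolute values, which also gives $|\Psi_0|\le C$. For the remaining bounds use the Fourier series

$$
q(w):=\sum_{k\ne0}\frac{e^{2\pi ikt}}{w+2\pi ik}=\frac{e^{-\{t\}w}}{1-e^{-w}}-\frac1w.
$$

This function is bounded uniformly in $t$ wherever $\operatorname{Re}w$ is bounded below and $w$ stays a fixed distance from $2\pi i\mathbb Z\setminus\{0\}$. Both $w=\xi$ and $w=\xi+\mu/\gamma$ meet these conditions, by Lemma 2(iii) and $\operatorname{Re}(\lambda/\gamma)\ge0$. Partial fractions give

$$
\gamma\Psi_{-1}=q(\xi+\mu/\gamma),\qquad \mu\Psi_0=q(\xi)-q(\xi+\mu/\gamma).
$$

Since $\mu-\lambda$ is bounded, (B4) follows. These formulas and absolute convergence also show that each $\Psi_\sigma$ is holomorphic.

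*Step 2: folding the inversion integral.* Put $\Phi_\sigma(z)=\Psi_\sigma(z,a(z)+\lambda,b(z))$. Cut the line $\operatorname{Re}z=1$ into segments of length $2\pi$. Periodicity of $a$ and $b$ gives

$$
Y_\sigma(t)=\frac1{2\pi i}\int_{1-i\pi}^{1+i\pi}e^{zt}\Big[\frac{z^{-1-\sigma}}{W(z)+\lambda}+\Phi_\sigma(z)\Big]dz. \tag{B5}
$$

For $\sigma\ge0$ the convergence is absolute. For $\sigma=-1$, the terms are $e^{2\pi ikt}/(2\pi ikb)+O(k^{-2})$ for fixed $\lambda$. The symmetric sums then converge uniformly in $z$, and (B5) holds for almost every $t$.

For $t\le1$, (B4) and (B5) give $|Y_{-1}|\le C$ and $|Y_\sigma|\le C/(1+\lambda)$ for $\sigma\ge0$.

Let $\Gamma$ consist of the arc $|z|=1/t$, $|\arg z|\le\theta$, and the two rays $\arg z=\pm\theta$, $|z|\ge1/t$. Scaling gives, for every real $s$,

$$
\int_\Gamma|e^{zt}||z|^s|dz|\le C_st^{-1-s}. \tag{B6}
$$

The function $y_\sigma$ is given by its inversion integral over $\Gamma$. Hence $|y_\sigma|\le C/(1+\lambda)$ for $t\le1$, which settles this range.

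For $t\ge1$, move the path in (B5) to $\Gamma\cap D$. The horizontal pieces cancel, because the folded integrand has equal values on $\operatorname{Im}z=\pm\pi$. For $\sigma=-1$, the bracket is $O(|z|^{-\alpha})$, so (B6) proves (B1).

*Step 3: the error.* Let $\sigma\ge0$ and $t\ge1$. By Lemmas 1 and 2(ii), on $D$,

$$
\Big|\frac{z^{-1-\sigma}}{W(z)+\lambda}-\frac{z^{-1-\sigma}}{z^\alpha+\lambda}\Big|\le\frac{C|z|^{3-\sigma-2\alpha}}{1+\lambda}.
$$

This contributes $O(t^{\sigma+2\alpha-4}/(1+\lambda))$ to $e_\sigma$. The part of $y_\sigma$ from $\Gamma\setminus D$ is $O(e^{-ct}/(1+\lambda))$.

It remains to integrate $\Phi_\sigma$. Apply Cauchy's estimates to (B4) in the polydisc of radius $\eta$ about $(0,\lambda,\beta)$. Taylor's formula and (A4) give

$$
\Phi_\sigma(z)=d_0+d_1z^\alpha+d_2z+O\Big(\frac{|z|^{2\alpha}}{1+\lambda}\Big),\qquad |d_j|\le\frac C{1+\lambda},
$$

where the $d_j$ do not depend on $z$ and $d_1=\partial_\mu\Psi_\sigma(0,\lambda,\beta)$. This holds first for small $z$, and then on all of $D$ by (B4).

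Hankel's formula states that

$$
\frac1{2\pi i}\int_\Gamma e^{zt}z^s\,dz=\frac{t^{-1-s}}{\Gamma(-s)},
$$

which vanishes for $s=0,1$. Restricting the path to $D$ changes these integrals by $O(e^{-ct})$. Therefore

$$
e_\sigma(t)=\frac{d_1t^{-1-\alpha}}{\Gamma(-\alpha)}+O\Big(\frac{t^{-1-2\alpha}+t^{\sigma+2\alpha-4}}{1+\lambda}\Big),
$$

which proves (B2). For $\sigma=0$,

$$
d_1=-\sum_{k\ne0}\frac{e^{2\pi ikt}}{2\pi ik(\lambda+2\pi ik\beta)^2}.
$$

This series and its $\lambda$-derivative are uniformly bounded. At $\lambda=0$, it is the Fourier series of $B_3(\{t\})/(6\beta^2)$. This proves (B3). ∎

**Proof of stability for $p\le3$.** For $p=3$, step $h$ and eigenvalue $\lambda$, the solution kernel is $h^{\alpha-1}Y_{-1}(t/h)$, with $\lambda$ replaced by $\lambda h^\alpha$. By (B1), it is bounded by $C(t+h)^{\alpha-1}$. Minkowski's inequality gives Theorem 1(a), and Young's inequality gives stability.

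For $p=1$ we have $W(z)=\sum_{k\ge1}|w_{0k}|(1-e^{-kz})$. If $\operatorname{Re}z\ge1/T$, then

$$
|h^{-\alpha}W(hz)+\lambda|\ge h^{-\alpha}W(h/T)\ge cT^{-\alpha},
$$

by Lemma 1 and positivity of $W$ on $(0,1]$. Extend the residual by zero beyond $T$. Plancherel's theorem with the weight $e^{-t/T}$ then gives stability. ∎

**Proof of Theorem 2.** The functions $u-u_0$ and $U-u_0$ solve, componentwise, their equations with source $f-Au_0$ and zero initial value. The source $t^\sigma/\Gamma(1+\sigma)$ produces the error $h^{\sigma+\alpha}e_\sigma(t/h)$, with $\lambda$ replaced by $\lambda h^\alpha$.

For (a), note that $4-2\alpha>1+\alpha$. By (B2), each component of $u_0$ enters the error with a factor of modulus at most

$$
C\frac{\lambda h^\alpha}{1+\lambda h^\alpha}\langle t/h\rangle^{-1-\alpha}\le C(\lambda h^\alpha)^s\langle t/h\rangle^{-1-\alpha}.
$$

Summing the squares proves (a).

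For (b), Taylor's formula writes $f-Au_0$ as the sum of $g$, finitely many powers with exponents $\sigma\ge\alpha$, and $(t^3/6)*F$ with $F\in C([0,T];X)$.

By (B3), the constant $g$ gives the leading term in (8) and a remainder of the stated size. By (B2), each power gives $O(h^{1+2\alpha+\sigma}+h^{4-\alpha})$ on $[T_0,T]$. By (B2) with $\sigma=3$, the convolution gives at most

$$
C\|F\|_\infty h^{3+\alpha}\int_0^T\langle s/h\rangle^{2\alpha-1}ds\le Ch^{4-\alpha}.
$$

Adding these contributions proves (b). ∎

## Appendix C. Instability of Every Degree $p\ge5$

By (7), $W(z)\sim c_mz^m$ as $z\to\infty$ in the sector $|\arg z|\le\pi/3$.

**Lemma 4.** If $m\ge2$, then $W$ has a zero in $\operatorname{Re}z>0$.

**Proof.** *Case 1: $m$ is even.* Lemma 1 gives $W(x)>0$ for small $x>0$. Since $c_m<0$, we have $W(x)<0$ for large $x$.

*Case 2: $m\ge5$ is odd.* We first evaluate the inner integral of (A2). The function $\varepsilon_z$ vanishes to order $m+1$ at $0$ and $1$. Hence $\varepsilon_z^{(m+1)}$ is orthogonal on $(0,1)$ to the polynomials of degree at most $m$. If $\Pi$ is the orthogonal projection onto these polynomials, it follows that

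$$
\varepsilon_z^{(m+1)}=z^{m+1}(I-\Pi)e^{-zx}.
$$

Let $i_l(y)=\sqrt{\pi/(2y)}\,I_{l+1/2}(y)$ be the modified spherical Bessel functions, so that $i_{-1}(y)=\cosh y/y$ and $i_0(y)=\sinh y/y$. We use the classical identities [13]

$$
e^{-zx}=e^{-z/2}\sum_{l\ge0}(2l+1)i_l(z/2)P_l(1-2x),
$$

$$
i_{l-1}(y)-i_{l+1}(y)=\frac{2l+1}{y}i_l(y),\qquad
\frac{i_{l+1}(y)}{i_l(y)}=\sum_{k\ge1}\frac{2y}{y^2+j_{l,k}^2}. \tag{C1}
$$

Here $P_l$ are the Legendre polynomials and $j_{l,k}$ are the positive zeros of $J_{l+1/2}$. The last identity holds for $l\ge-1$, and these $i_l$ have no zeros in the open right half-plane.

Integrating by parts $m+1$ times gives

$$
\int_0^1\varepsilon_ze^{-rx}dx=\Big(\frac zr\Big)^{m+1}e^{-(z+r)/2}\sum_{l>m}(2l+1)i_l(z/2)i_l(r/2).
$$

Put $Q_l=i_l(z/2)i_{l+1}(r/2)+i_{l+1}(z/2)i_l(r/2)$. By (C1),

$$
Q_{l-1}-Q_l=(2l+1)\Big(\frac2z+\frac2r\Big)i_l(z/2)i_l(r/2),\qquad Q_{-1}=\frac4{zr}\sinh\frac{z+r}2.
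$$

The sum telescopes, and (A2) becomes

$$
F(z):=\frac{W(z)}{z^\alpha}-1=z^{m-\alpha}\int_0^\infty\frac z{z+r}\,\frac{Q_m}{Q_{-1}}\,\frac{\rho(r)}{r^{m+1}}\,dr. \tag{C2}
$$

We show that $F$ takes the value $-1$. Let $\tau=\arg z\in[0,\pi/3]$, and let $\phi_l$ be the continuous argument of $i_l(z/2)$ that vanishes for $z>0$. The series in (C1) gives

$$
|\phi_{l+1}-\phi_l|\le\tau.
$$

For $l\ge0$, the recurrence gives $i_{l-1}/i_{l+1}=1+(2l+1)i_l/(yi_{l+1})$. At $y=z/2$, this has argument in $[-2\tau,0]$. Thus $\phi_{l+1}\ge\phi_{l-1}$, and

$$
\psi:=\min\{\phi_m,\phi_{m+1}\}-\max\{\phi_{-1},\phi_0\}\ge-\tau.
$$

The argument of $Q_l$ lies between $\phi_l$ and $\phi_{l+1}$. For $\tau>0$, the argument of $z/(z+r)$ lies in $(0,\tau)$. For every $r$, the integrand of (C2) therefore has an argument in $(\psi,\psi+3\tau)$. Since $3\tau\le\pi$, the integral is nonzero and has an argument in the same interval. For $\tau=0$ it is positive.

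Consequently $F$ has a continuous argument on the sector. This argument is zero for $\tau=0$, while for $\tau=\pi/3$,

$$
\arg F\ge(m-1-\alpha)\pi/3>\pi.
$$

Also $|F|\to0$ as $z\to0$ and $|F|\to\infty$ as $z\to\infty$, uniformly in $\tau$. On a suitable rectangle in $(|z|,\tau)$, the two functions $\log|F|$ and $\arg F-\pi$ thus have opposite signs on the two respective pairs of opposite sides. By the Poincaré–Miranda theorem they have a common zero. At that point $W=0$.

*Case 3: $m=3$.* Let $J_l=\int_0^1x^{l-1-\alpha}(1-x)^4dx$. Then

$$
\kappa:=\frac{J_2}{J_3}=\frac{7-\alpha}{2-\alpha}>\frac72,\qquad \frac{J_1}{J_2}=\frac{6-\alpha}{1-\alpha}>\kappa.
$$

By (3) and (5), $c_3^{-1}\sum_jc_jZ^j=Z^3-SZ^2+LZ+M$, where

$$
S=3(\kappa+4)>22,\qquad L\ge6(\kappa^2+4\kappa+10)\ge S^2/3,\qquad M>0.
$$

The discriminant of this cubic is

$$
(S^2L^2+4S^3M)-\Sigma,\qquad \Sigma=4L^3+18SLM+27M^2.
$$

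The bracket is at most $\frac34\Sigma$, so there is exactly one real root. That root is negative because $M>0$. The two complex roots therefore have real part greater than $S/2>11$.

Next, $|w_{jk}|\le2|c_j|$ for all $j$ and $k$. For $j=0$ this follows from the definition of $c_0$. For $j\ge1$, $\varphi_j$ is a positive combination of the functions $x^l(1-x)^4$ with $l\le3$. Hence $\varphi_j(x)\ge\varphi_j(1-x)$ for $x\le\frac12$. Since $\nu$ decreases,

$$
\int_0^1\varphi_j(x)\nu(k\pm x)\,dx\le\int_0^1\varphi_j(x)\nu(x)\,dx=|c_j|\qquad(k\ge1).
$$

It follows that $|w_j(\zeta)/c_j-1|\le0.01$ for $|\zeta|<1/201$. Each monomial of the discriminant has degree four in the coefficients, so its relative change is at most $1.01^4-1<0.05$. Since $0.05\cdot\frac74\Sigma<\frac14\Sigma$, the cubic $\sum_jw_j(\zeta)Z^j$ has simple roots throughout this disc. It therefore has a holomorphic root $Z(\zeta)$ there with $\operatorname{Re}Z(0)>11$.

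We now use Hurwitz's covering theorem [14, Chapter VI]. It states that if $G$ is holomorphic in the unit disc, vanishes exactly at zero, and has $G'(0)=1$, then $G$ takes every value of modulus less than $1/16$. Apply it to

$$
G(w)=w\,e^{Z(w/201)-Z(0)}.
$$

Since $201e^{-11}<1/16$, the function $G$ takes the value $201e^{-Z(0)}$. Thus $\zeta e^{Z(\zeta)}=1$ for some $|\zeta|<1/201$. The point $z=Z(\zeta)$ satisfies $e^{-z}=\zeta$, so $\operatorname{Re}z>0$ and $W(z)=0$. ∎

**Proof of Theorem 1(b) and (c).** Let $\chi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\frac12,\infty)$. We construct complex examples. Taking the larger of their real and imaginary parts and normalizing gives real ones.

For (b), fix a unit eigenvector $e$ with eigenvalue $\lambda$. Let $z_*$ be a zero from Lemma 4. By the open mapping theorem, $W(z_h)=-\lambda h^\alpha$ for some $z_h\to z_*$. Set

$$
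v(t)=\chi(t/h)\exp(z_ht/h)\,e.
$$

The operator $\delta_h+\lambda$, applied on the whole line, annihilates $\exp(z_ht/h)$. The function $(\chi(s)-1)\exp(z_hs)$ and its first $m$ derivatives are bounded on $\mathbb R$, uniformly for small $h$. Summability of the weights gives $\|(\delta_h+A)v(t)\|\le Ch^{-\alpha}$. On the other hand, $\|v\|_{L^2(0,T;X)}\ge\exp(c/h)$ for small $h$. This proves (b).

For (c), fix $h$ and let $\lambda\to\infty$ through the eigenvalues, with unit eigenvectors $e$. The roots of $\sum_jc_jz^j+\lambda h^\alpha$ are asymptotic to the $m$th roots of $-\lambda h^\alpha/c_m$. One of them satisfies $\operatorname{Re}z\ge c|z|\to\infty$. For $m=2$ this follows from $c_2<0$, and for $m\ge3$ it follows from the angular spacing of the roots.

Take

$$
v(t)=\chi(x)\exp(zx)\,e,\qquad x=(t-T+h)/h.
$$

All history terms vanish for $t\le T$, and the residual is supported in $0\le x\le\frac12$. Its size is $O(|z|^m\exp(\frac12\operatorname{Re}z))$, whereas $\|v\|_{L^2(0,T;X)}\ge c\exp(\frac34\operatorname{Re}z)$. The ratio tends to zero. ∎

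## Appendix D. Proof of the Order Barrier

**Proof of Theorem 3.** Suppose the upper limit is zero, and put $e(t)=Y(t)-t^\alpha/\Gamma(1+\alpha)$ for $t>0$. Scaling with $h=T/N$ gives

$$
\int_{NT_0/T}^N|e(t)|\,dt=o(N^{-\alpha}).
$$

Covering $[R,\infty)$ by a geometrically growing sequence of such intervals yields $\int_R^\infty|e|\,dt=o(R^{-\alpha})$. Hence $e\in L^1(0,\infty)$. For real $y$ and $x\downarrow0$, its Laplace transform satisfies

$$
|\hat e(x+iy)-\hat e(iy)|\le\int_0^\infty x\exp(-xR)\int_R^\infty|e(t)|\,dt\,dR=o(x^\alpha). \tag{D1}
$$

The function $Y$ is tempered, so we may transform $\delta_1Y=\mathbf 1_{t>0}$ as an identity of distributions. With $W$ defined by (7), this gives

$$
W(z)\big(z^{-\alpha}+z\hat e(z)\big)=1\qquad(\operatorname{Re}z>0). \tag{D2}
$$

Summability makes $W$ continuous on the closed half-plane. Letting $z=x\downarrow0$ in (D2) gives

$$
W(0)=0,\qquad W(x)\sim x^\alpha. \tag{D3}
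$$

Now fix an integer $k\ne0$. By (D1), the bracket in (D2) at $z=x+2\pi ik$ is a constant plus $o(x^\alpha)$. This constant is nonzero because $W$ is locally bounded. Hence

$$
\Delta_k(x):=W(x+2\pi ik)-W(2\pi ik)=o(x^\alpha).
$$

By (7), $\Delta_k(x)$ is a polynomial of degree at most $m$ in the integer $k$. Its difference of order $m+1$ vanishes, so

$$
W(x)=\Delta_0(x)=\sum_{k=1}^{m+1}(-1)^{k+1}\binom{m+1}k\Delta_k(x)=o(x^\alpha).
$$

This contradicts (D3). ∎
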